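# On Ordinal Embedding of Arbitrary Designs: Fundamental Limits and a Quadratic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding recovers points in $\mathbb R^d$, up to similarity, from comparisons between their distances. We study its accuracy when the points are only known to come within $\alpha$ of every point of a domain. For $d\ge2$, the known upper bounds are of order $\alpha$ from all comparisons and $\alpha^{1/2}$ from triplets, and the optimal rate has remained open. We show that the optimal root-mean-square error from all comparisons is $\Theta(\alpha)$ on the line, $\alpha^{2-o(1)}$ in the plane, and $\Theta(\alpha^2)$ in every dimension $d\ge3$. Every embedding consistent with the data attains this rate. For the maximal error from triplets, we place the optimal exponent between $2-2/(d+1)$ and $2$. This answers a question of Ellenberg and Jain: the rate does depend on the dimension, but its exponent saturates at two.

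## 1 Introduction

Similarity judgements and rankings tell a learner which of two distances is smaller, without giving either value. Non-metric multidimensional scaling [11, 14], also called ordinal embedding, turns such data into coordinates. Consider an unknown finite set $X\subset\mathbb R^d$. The task is to find $y:X\to\mathbb R^d$ with

$$|p-a|<|b-c|\quad\Longrightarrow\quad |y(p)-y(a)|\le|y(b)-y(c)|. \tag{1.1}$$

With *quadruple* data, (1.1) is required for all $p,a,b,c\in X$. With *triplet* data, it is required only when $c=a$.

Kleindessner and von Luxburg [10] proved that ordinal data determine $X$ up to similarity in the limit where $X$ fills a domain. They left the rate open. It is naturally expressed in the Hausdorff distance $\alpha$ between $X$ and the domain, which needs no sampling model. Ellenberg and Jain [4] ask:

> "What is the optimal convergence rate for subsets close in Hausdorff distance to $[0,1]^d$? In particular, does the rate improve with $d$, like the lower bound above, or is it independent of $d$, like Arias-Castro's upper bound [...]?"

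The two bounds in this question are $\alpha^{2d+\varepsilon}$ and $\alpha^{1/2}$.

### 1.1 Related Work

Arias-Castro [1] proved a maximal error of $O(\alpha)$ for quadruples and reported $O(\alpha^{1/2})$ for triplets. For triplets on the line, Ellenberg and Jain [4] obtained the upper bound $O(\alpha\log(1/\alpha))$ and the lower bound $\alpha^{1+\varepsilon}$. Their lower bound $\alpha^{2d+\varepsilon}$ in higher dimensions comes from random points. Noisy comparisons are studied in [9], and spherical embeddings in [2].

Our proofs use ideas from the study of distance sets. The passage from distances to spherical Fourier averages is due to Mattila [12], and lattices are the classical obstruction [5]. Our triplet exponent corresponds to the dimension threshold $(d+1)/2$ of [5, 13]. Finding incidences by separating high and low frequencies goes back to Roth; see [3]. In the plane, Guth, Solomon and Wang [7] bounded the number of nearly repeated distances in a well-spaced set. The induction in Proposition 3.5 is modelled on theirs. We replace their geometry of tubes by positivity on both sides of the Fourier transform, which is available in every dimension.

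### 1.2 Contributions

We summarise the results here and state them formally in §3.

**Main result 1.1 (The Optimal Rate Is Quadratic – Corollary 3.4).** *From quadruple data, the optimal worst-case root-mean-square error has exponent exactly $\min(d,2)$. The bounds match up to constants for $d\neq2$. Every consistent decoder attains the upper bound.*

**Main result 1.2 (The Triplet Rate Improves with Dimension and Saturates – Theorems 3.2 and 3.3).** *From triplet data, the optimal worst-case maximal error is $\Theta(\alpha)$ for $d=1$. For $d\ge2$ it lies between $c\alpha^2$ and $C\alpha^{2-2/(d+1)}$.*

The second result concerns the setting in which [4] poses its question. It shows that the exponent is not the same in all dimensions and does not grow like $2d$. It does not give the exact triplet exponent for a fixed $d\ge2$.

## 2 Preliminaries

### 2.1 Problem Outline

Let $U\subset\mathbb R^d$ be bounded, connected and open, and let $0<\alpha\le1/2$. An *$\alpha$-dense design* is a finite labelled set $X\subset\overline U$ that comes within $\alpha$ of every point of $\overline U$. Let $\pi:\overline U\to X$ be a measurable nearest-point map, and let $\mu$ be the image under $\pi$ of Lebesgue measure on $U$. Thus $\mu$ weights each point by the volume of its Voronoi cell. Writing $B_r$ for the open ball of radius $r$ about the origin, we have

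$$\mu(E)\le|E+\overline B_\alpha|\qquad\text{for all Borel sets }E. \tag{2.1}$$

A *decoder* maps the outcomes of the comparisons to a labelled configuration in $\mathbb R^d$.

### 2.2 Definitions

**Definition 2.1 (Consistent Embeddings).** A map $y:X\to\mathbb R^d$ is *consistent* if it is non-constant and satisfies (1.1) for the given type of data. A decoder is consistent if all its outputs are.

**Definition 2.2 (Worst-Case Error).** For $q\in\{2,\infty\}$, let

$$\operatorname{err}_q(X,y)=\inf_S\|S\circ y-\mathrm{id}\|_q .$$

Here $S$ ranges over similarities, $\|\cdot\|_2$ is the norm of $L^2(\mu)$, and $\|\cdot\|_\infty$ is the maximum over $X$. We write $E_q^{\rm quad}(\alpha)$ and $E_q^{\rm tri}(\alpha)$ for the supremum over all $\alpha$-dense $X$ and all consistent $y$.

For a design in the cube whose points are $c\alpha$-separated, the weights are comparable to $1/|X|$. In that case $\operatorname{err}_2$ is the usual Procrustes error up to constants.

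We put $\mathcal L(\alpha)=1$ for $d\ge3$ and $\mathcal L(\alpha)=\exp(C\sqrt{\log(1/\alpha)})$ for $d=2$. Constants may depend on $U$ and may change between occurrences. They never depend on $\alpha$, $X$ or $y$.

## 3 Main Results

We give upper bounds in §3.1, lower bounds in §3.2, and the estimate behind the quadratic rate in §3.3. The proofs are in the Appendix.

### 3.1 Accuracy of Consistent Decoders

**Theorem 3.1 (Consistent Decoders Attain the Quadratic Rate).** *For $d\ge2$,*
$$E_2^{\rm quad}(\alpha)\le C\mathcal L(\alpha)\,\alpha^2 .$$

**Theorem 3.2 (Uniform Error Bounds).** *For $d\ge2$,*
$$E_\infty^{\rm tri}(\alpha)\le C\alpha^{2-2/(d+1)},\qquad E_\infty^{\rm quad}(\alpha)\le C\mathcal L(\alpha)\,\alpha^{2-1/d}.$$
*For $U=(0,1)$, we have $E_\infty^{\rm tri}(\alpha)\le2\alpha$.*

Neither theorem requires separation of the points or regularity of $\partial U$.

### 3.2 Limits for Every Decoder

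**Theorem 3.3 (Small Deformations Are Invisible).** *Let $U=(0,1)^d$ and $\alpha\le1/10$. There are two $\alpha$-dense designs on which all quadruple comparisons agree, ties included, with the following properties.*

1. *Each, viewed as an embedding of the other, has $\operatorname{err}_2\ge c\alpha^{\min(d,2)}$.*
2. *Every decoder has $\operatorname{err}_2\ge c\alpha^{\min(d,2)}$ on one of them.*

The same lower bound follows for $\operatorname{err}_\infty$ and for triplets. The theorems fit together by a standard principle for inverse problems: the diameter of the set of solutions compatible with the data bounds the error of consistent decoders from above, and half of it bounds the worst-case error of every decoder from below [6, 8].

**Corollary 3.4 (The Optimal Rate).** *On the cube, the minimax value of $\operatorname{err}_2$ over $\alpha$-dense designs with quadruple data is $\Theta(\alpha)$ for $d=1$, $\alpha^{2-o(1)}$ for $d=2$, and $\Theta(\alpha^2)$ for $d\ge3$.*

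### 3.3 Distances Cannot Cluster Above the Quadratic Scale

A small deformation is detected only by comparisons that are nearly tied. On a grid of spacing $\alpha$, squared distances are multiples of $\alpha^2$, so strict comparisons have gaps of at least $\alpha^2$. The next estimate lets us rule out such clustering at coarser scales, for every design.

A *shell of width $s$* is a set $\{js\le|x|<(j+1)s\}$ with integer $j\ge0$. For a positive measure $m$ and a union $E$ of such shells, put

$$W_s(m,E)=\sum_{R\subset E}\frac{m(R)^2}{|R|},$$

where $R$ runs over the shells of width $s$. "Dyadic" means an integer power of two.

**Proposition 3.5 (Radial Energy Bound).** *Let $d\ge2$. Let $m$ be a finite positive measure on $\mathbb R^d$ with $\widehat m\ge0$, $m(B_1)\le1$ and $\int_{B_1}\widehat m\le1$. Then, for dyadic $N\ge2$,*
$$W_{1/N}(m,B_N)\le C\mathcal L(1/N)\,N^d .$$

We apply this to the distribution of differences between design points. It shows that near ties of both signs are equidistributed at scales well above $\alpha^2$. Averaging their constraints forces any larger deformation to be an infinitesimal similarity.

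## 4 Discussion

The quadratic rate is a property of the data and the design class. No decoder can improve its exponent, and any method that satisfies all the comparisons attains it.

Some questions remain. For fixed $d\ge2$, we have not determined the exact exponent for triplets or for the maximal error. We do not know whether the factor $\mathcal L$ is needed in the plane. The constants in the upper bounds for $d\ge2$ come from compactness and are not explicit. We also do not address the cost of finding a consistent embedding.

## 5 Conclusion

In dimension two and above, distance comparisons locate points far more precisely than the spacing of the design, with no assumption of random sampling. For complete ordinal data, the optimal root-mean-square error is the square of that spacing, up to a subpolynomial factor in the plane.

## Appendix A. Energy Estimates

In Appendices A–C we take $d\ge2$ and round $\alpha$ up to a dyadic number. The Fourier kernel is $e^{-2\pi ix\cdot\xi}$. We write $F^\natural$ for the average of $F$ over rotations. This average commutes with the Fourier transform, so $\|F^\natural\|_2=\|(\widehat F)^\natural\|_2$. Constants in $\lesssim$ may also depend on fixed balls and cutoff functions.

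Let $s\le s'$ be dyadic, and let $E$ be a union of shells of width $s'$ that excludes the innermost one. Each fine shell in $E$ has at least $2^{1-d}s/s'$ times the volume of its parent. Hence, for $m\ge0$,

$$W_s(m,E)\lesssim(s'/s)\,W_{s'}(m,E). \tag{A.1}$$

Treating $B_1$ separately gives, for dyadic $s\le s'\le1\le T$,

$$W_s(m,B_T)\lesssim s^{-d}m(B_1)^2+(s'/s)\,W_{s'}(m,B_T). \tag{A.2}$$

**Lemma A.1 (Exchanging Range and Resolution).** *Let $m$ be a signed measure that is finite or has bounded density, and suppose $\widehat m$ is a positive measure. For dyadic $T,\Lambda\ge1$,*
$$W_{1/T}(\widehat m,B_\Lambda)\lesssim W_{1/\Lambda}(|m|,B_T).$$

*Proof.* Fix a radial $\varphi\in C_c^\infty(B_1)$ with $\widehat\varphi\ge0$ everywhere and $\widehat\varphi\ge1$ on $B_3$. A multiple of the convolution square of a narrow bump will do. Set

$$F=\big(\varphi(\cdot/T)\,m\big)*\Lambda^d\varphi(\Lambda\,\cdot),\qquad\text{so that}\qquad \widehat F=\big(\widehat m*T^d\widehat\varphi(T\,\cdot)\big)\,\widehat\varphi(\cdot/\Lambda).$$

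The $j$th shell $R_j$ of width $s$ has volume comparable to $s^d(j+1)^{d-1}$. Consider a centred sphere inside $R_j$. Any ball of radius $s$ covers a fraction $\lesssim(j+1)^{1-d}$ of it. A ball of radius $2s$ centred in $R_j$ covers a fraction $\gtrsim(j+1)^{1-d}$.

With $s=1/\Lambda$, the first fact gives, on $R_j$,
$$|F^\natural|\lesssim |m|\big((R_{j-1}\cup R_j\cup R_{j+1})\cap B_T\big)/|R_j|.$$
With $s=1/T$, the second fact and positivity give $(\widehat F)^\natural\gtrsim\widehat m(R_j)/|R_j|$ on each $R_j\subset B_\Lambda$. Square, integrate and apply Plancherel's theorem. ∎

**Proof of Proposition 3.5.** Put $V(N)=W_{1/N}(m,B_N)$. The measure $m$ is even, so Lemma A.1 applies to both $m$ and $\widehat m$. For dyadic $1\le K\le N$, we use it alternately with (A.2):

$$\begin{aligned}
V(N)&\lesssim W_{1/N}(\widehat m,B_N)\\
&\lesssim N^d+K\,W_{K/N}(\widehat m,B_N)\\
&\lesssim N^d+K\,W_{1/N}(m,B_{N/K})\\
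&\lesssim KN^d+K^2\,V(N/K).
\end{aligned}$$

Thus $A(N)=N^{-d}V(N)$ satisfies
$$A(N)\le C_0\big(K+K^{2-d}A(N/K)\big),$$
with $C_0\ge1$ depending only on $d$. Since $A(1)\lesssim1$, taking $K=N$ gives $A(N)\lesssim N$, which covers the initial range $N<K$.

For $d\ge3$, fix $K\ge2C_0$. Induction shows that $A$ is bounded. For $d=2$, iteration gives $A(N)\lesssim K(2C_0)^{1+\log N/\log K}$, and we choose $K$ comparable to $\exp\sqrt{\log N}$. ∎

Now let $\mu$ be any measure on $\overline U$ satisfying (2.1). For $\nu=f\mu$ with $\|f\|_{L^2(\mu)}\le1$, we have

$$\int_{B_\lambda}|\widehat\nu|^2\lesssim(1+\lambda\alpha)^d. \tag{A.3}$$

Indeed, let $\phi$ be the uniform density on $B_{c/\lambda}$, so that $\widehat\phi\ge1/2$ on $B_\lambda$. Then $|\nu*\phi|^2\le(\mu*\phi)\,((f^2\mu)*\phi)$ and $\mu*\phi\lesssim(1+\lambda\alpha)^d$. Plancherel's theorem gives (A.3).

**Lemma A.2 (Frequency Content of Squared Distances).** *Let $\nu_i=f_i\mu$, $i=1,2$, where the $f_i$ are real, have $L^2(\mu)$ norm at most one, and are supported in two fixed balls with disjoint closures. Put*
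$$\Theta(s)=\iint e^{2\pi is|a-b|^2}\,d\nu_1(a)\,d\nu_2(b).$$
*Then, for $\lambda\ge1$,*
$$\int_{\lambda/2\le|s|\le2\lambda}|\Theta(s)|^2\,ds\lesssim\Gamma(\lambda):=\lambda^{1-d}+\mathcal L(\alpha)(\lambda\alpha^2)^{d-1}(1+\lambda\alpha^2).$$

*Proof.* We first show, for $\nu$ as in (A.3) and dyadic $\lambda\ge1$, that

$$W_1(|\widehat\nu|^2,B_{2\lambda}\setminus B_\lambda)\lesssim\Gamma(\lambda). \tag{A.4}$$

Put $N=1/\alpha$ and $\kappa=\lambda\alpha$. Let $m_0$ and $m$ be the images of $N^d\nu\otimes\nu$ and $N^d|\nu|\otimes|\nu|$ under $(a,b)\mapsto N(a-b)$. Both have nonnegative Fourier transforms, and $|m_0|\le m$. From $2|f(a)f(b)|\le f(a)^2+f(b)^2$ and (2.1) we get $m(B_1)\lesssim1$. By (A.3), $\widehat m$ and $\widehat m_0$ have mass $\lesssim1$ on $B_1$. So Proposition 3.5 applies to a constant multiple of $m$.

The left side of (A.4) equals $N^{-d}Y$, where $Y=W_{1/N}(\widehat m_0,B_{2\kappa}\setminus B_\kappa)$. There are three ranges.

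- If $\kappa<1$, every shell has volume $\gtrsim\kappa^{d-1}/N$ and the total mass is bounded. Hence $Y\lesssim N\kappa^{1-d}$.
- If $1\le\kappa\le N$, then (A.1), Lemma A.1 and Proposition 3.5 give
$$Y\lesssim\frac N\kappa W_{1/\kappa}(\widehat m_0,B_{2\kappa})\lesssim\frac N\kappa W_{1/(2\kappa)}(m,B_\kappa)\lesssim\mathcal L N\kappa^{d-1}.$$
- If $\kappa>N$, then Lemma A.1, (A.2) and Proposition 3.5 give
$$Y\lesssim W_{1/(2\kappa)}(m,B_N)\lesssim\kappa^d+(\kappa/N)\mathcal LN^d\lesssim\mathcal L\kappa^d.$$

This proves (A.4).

On a shell $R$ of width one other than the innermost, the one-dimensional Sobolev inequality along rays gives
$$(|\widehat\nu|^2)^\natural\lesssim|R|^{-1}\int_R\big(|\widehat\nu|^2+|\nabla\widehat\nu|^2\big).$$
Applying (A.4) to $\nu$ and to each $x_j\nu$ therefore yields

$$\int_{B_{2\lambda}\setminus B_\lambda}\big((|\widehat\nu|^2)^\natural\big)^2\lesssim\Gamma(\lambda). \tag{A.5}$$

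The lemma is immediate for bounded $\lambda$, so assume $\lambda$ is large. Let $\rho$ be the image of $\nu_1\otimes\nu_2$ under $(a,b)\mapsto a-b$. Choose $\vartheta\in C_c^\infty(0,\infty)$ equal to one at all distances between the two balls. Then $\Theta(s)=\int K_s\,d\rho$, where $K_s(x)=\vartheta(|x|)e^{2\pi is|x|^2}$.

For $\lambda/2\le|s|\le2\lambda$ and $|\xi|\notin[c\lambda,C\lambda]$, we have $|2sx-\xi|\gtrsim\lambda+|\xi|$ on the support of $K_s$. Integration by parts gives $|\widehat K_s(\xi)|\lesssim(\lambda+|\xi|)^{-2d}$ for these $\xi$. Let $\widehat G$ be $\widehat\rho$ times a smooth cutoff that equals one for $|\xi|\in[c\lambda,C\lambda]$ and vanishes for $|\xi|\notin[c\lambda/2,2C\lambda]$. Then

$$\Theta(s)=|\mathbb S^{d-1}|\int_0^\infty e^{2\pi ist^2}\vartheta(t)\,G^\natural(t)\,t^{d-1}\,dt+O(\lambda^{-d}).$$

By Plancherel's theorem in the variable $t^2$, the integral to be estimated is
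$$\lesssim\|G^\natural\|_2^2+\lambda^{1-2d}=\|(\widehat G)^\natural\|_2^2+\lambda^{1-2d}.$$
Finally, $|\widehat G|\le|\widehat\nu_1|^2+|\widehat\nu_2|^2$, and $\widehat G$ is supported in boundedly many dyadic annuli of radius comparable to $\lambda$. Apply (A.5). ∎

## Appendix B. Counting Near Ties

Write $z=(a,b,c)$ for quadruples. For triplets, write $z=(a,b)$ and set $c=a$. In both cases let
$$\Phi(p,z)=|b-c|^2-|p-a|^2 .$$

A *cell* $P\times Z$ is a product of open balls with pairwise disjoint closures, one for $p$ and one for each point of $z$. The balls forming $Z$ lie in $U$. A *product weight* $f(z)$ is a product of bounded real functions of the individual points, each supported in its ball. We write $d\mu(z)$ for the product measure.

**Lemma B.1 (A Single Frequency).** *Fix a cell and a product weight with factors bounded by one. Let $\lambda\ge1$. Suppose that $\widehat k$ is supported in $\lambda/2\le|s|\le2\lambda$ and that $|k^{(j)}(t)|\le\lambda^{1+j}(1+\lambda|t|)^{-2}$ for $0\le j\le d$. Put $T(p)=\int k(\Phi(p,z))f(z)\,d\mu(z)$. For triplets,*
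$$\sup_{\overline P}|T|\lesssim\lambda^{(1-d)/2}(1+\lambda\alpha)^d.$$
*For quadruples,*
$$\sup_{\overline P}|T|\lesssim\big((1+\lambda\alpha)\Gamma(\lambda)\big)^{1/2},\qquad \|T\|_{L^2(\mu|_P)}\lesssim\Gamma(\lambda).$$

*Proof. Quadruples.* Pair $T$ with a real unit vector of $L^2(\mu|_P)$ and apply Fourier inversion to $k$. The result is $\int\widehat k(s)\Theta_{bc}(s)\Theta_{pa}(-s)\,ds$, with both factors as in Lemma A.2. Since $|\widehat k|\le2$, Cauchy–Schwarz gives the $L^2$ bound.

For fixed $p$, the second factor is instead the Fourier transform of the image of the weighted measure of $a$ under $a\mapsto|p-a|^2$. By (2.1), this image has variation $\lesssim|I|+\alpha$ on each interval $I$. The one-dimensional version of (A.3) bounds its squared Fourier norm on $[-2\lambda,2\lambda]$ by $C(1+\lambda\alpha)$. This gives the uniform bound.

*Triplets.* Translate $p$ to the origin. Let $\nu$ and $\nu'$ be the weighted measures of $a$ and $b$, and put $F(b)=\int k(|b|^2-2a\cdot b)\,d\nu(a)$. Write $b=t\omega$ with $|\omega|=1$, in a fixed annulus $\mathcal A=\{c\le t\le C\}$ containing a neighbourhood of the ball of $b$.

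The function $\tau\mapsto k(t^2-2t\tau)$ has spectrum in a band $c\lambda\le|s|\le4C\lambda$. Let $h_\omega$ be the inverse Fourier transform of $s\mapsto\widehat\nu(s\omega)$ restricted to this band. Then
$$F(t\omega)=\int k(t^2-2t\tau)\,h_\omega(\tau)\,d\tau,$$
and the kernel is $\lesssim\lambda(1+\lambda|t/2-\tau|)^{-2}$. Young's inequality, polar coordinates and (A.3) give

$$\int_{\mathcal A}|F|^2\lesssim\int\|h_\omega\|_2^2\,d\omega\lesssim\lambda^{1-d}(1+\lambda\alpha)^d.$$

For $|\beta|\le d$, the derivative $\partial^\beta F$ is a finite sum of expressions of the same form, with polynomial factors and at most $|\beta|$ derivatives on $k$. It obeys the same bound multiplied by $\lambda^{2|\beta|}$. The Sobolev inequality gives

$$|F(b)|^2\lesssim\lambda^d\sum_{|\beta|\le d}\lambda^{-2|\beta|}\int_{b+B_{c/\lambda}}|\partial^\beta F|^2 .$$

Integrating against $|\nu'|$ and using (2.1), we obtain $\int|F|^2\,d|\nu'|\lesssim\lambda^{1-d}(1+\lambda\alpha)^{2d}$. Cauchy–Schwarz finishes the proof. ∎

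On a cell, the gradient of $\Phi$ with respect to each point of $z$ is bounded away from zero. Let $\sigma_p$ be surface measure on $\{z\in Z:\Phi(p,z)=0\}$ divided by $|\nabla_z\Phi|$. For a product weight $f$, put $I_f(p)=\int f\,d\sigma_p$.

Fix a smooth probability density $\psi$ compactly supported in $(0,1)$, and set $\psi_\delta^\pm(t)=\delta^{-1}\psi(\pm t/\delta)$.

**Lemma B.2 (Near Ties of Both Signs Are Equidistributed).** *The one-point marginals of $\sigma_p$ have uniformly bounded densities, and $I_f$ is continuous on $\overline P$.*

*Let $\mu_n$ come from $\alpha_n$-dense designs with $\alpha_n\to0$. Let $f_n$ be product weights with uniformly bounded factors. Assume that each factor times $\mu_n$ converges weakly to the corresponding factor of $f$ times Lebesgue measure. Let $\bar\delta_n\to0$. Then, uniformly in $p\in\overline P$ and $\alpha_n^2\le\delta\le\bar\delta_n$,*

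$$\Big|\int\psi^\pm_\delta(\Phi(p,z))f_n(z)\,d\mu_n(z)-I_f(p)\Big|\le o(1)+H_\delta(p).$$

*With $\alpha=\alpha_n$, the functions $H_\delta\ge0$ satisfy*

$$\begin{aligned}
\sup H_\delta&\lesssim\alpha^d\delta^{-(d+1)/2}&&\text{for triplets},\\
\sup H_\delta&\lesssim\big(\mathcal L\alpha^{2d-1}\delta^{-d}\big)^{1/2}&&\text{for quadruples},\\
\|H_\delta\|_{L^2(\mu_n|_P)}&\lesssim\mathcal L\,(\alpha^2/\delta)^{d-1}&&\text{for quadruples}.
\end{aligned} \tag{B.1}$$

*Proof.* Let $\widehat\chi$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_\lambda(t)=\lambda\chi(\lambda t)$ and $I_f^\lambda(p)=\int\chi_\lambda(\Phi)f\,dz$.

In each single point of $z$, the level sets of $\Phi$ are parallel hyperplanes or concentric spheres. So the integral of $|\chi_\lambda(\Phi)|$ over that point is uniformly bounded. For continuous, compactly supported factors, the coarea formula gives $I_f^\lambda\to I_f$. These two facts bound the marginal densities of $\sigma_p$. Approximation in $L^1$ then extends the convergence to all bounded factors.

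Lebesgue measure on $U$ satisfies (2.1) for every $\alpha>0$. Letting $\alpha\to0$ in Lemma B.1 gives $|I_f^{\lambda}-I_f^{\lambda/2}|\lesssim\lambda^{-1/2}$. The convergence along dyadic $\lambda$ is therefore uniform in $p$, and $I_f$ is continuous.

For a fixed dyadic $\lambda_0\geq1$, decompose over dyadic $\lambda$:

$$\psi_\delta^\pm=\psi_\delta^\pm*\chi_{\lambda_0}+\sum_{\lambda>\lambda_0}k_\lambda,\qquad k_\lambda=\psi^\pm_\delta*(\chi_\lambda-\chi_{\lambda/2}).$$

Because $\widehat\psi$ is Schwartz, $k_\lambda$ is at most $C(1+\delta\lambda)^{-3d}$ times a kernel allowed in Lemma B.1. We treat three frequency ranges.

*Low frequencies.* As $\delta\to0$, the first term converges uniformly to $\chi_{\lambda_0}$. The functions $\chi_{\lambda_0}(\Phi(p,\cdot))$, $p\in\overline P$, form a compact subset of $C(\overline Z)$. By weak convergence, this term contributes $I_f^{\lambda_0}(p)+o(1)$, uniformly in $p$.

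*Middle frequencies.* By Lemma B.1, the terms with $\lambda_0<\lambda\le1/\alpha$ contribute $O(\lambda_0^{-1/2})+o(1)$.

*High frequencies.* Define $H_\delta$ as the sum of the absolute contributions with $\lambda>1/\alpha$, over both signs. In this range $\lambda^{1-d}\le(\lambda\alpha^2)^{d-1}$ and $1+\lambda\alpha^2\le1+\lambda\delta$. Summing the bounds of Lemma B.1 with the factors $(1+\delta\lambda)^{-3d}$ gives (B.1).

Let $n\to\infty$ and then $\lambda_0\to\infty$. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2 for $d\ge2$

We use one published result, [1, Theorem 1], which extends [10]: *if $U\subset\mathbb R^d$ is bounded, connected and open, then every non-constant map $U\to\mathbb R^d$ satisfying (1.1) with $c=a$ is the restriction of a similarity.*

The following lemma adapts the packing argument of [1] so that it holds up to the boundary.

**Lemma C.1 (Qualitative Convergence).** *Let $X_n$ be $\alpha_n$-dense with $\alpha_n\to0$, and let $y_n$ be triplet-consistent. Then $\operatorname{err}_\infty(X_n,y_n)\to0$. Moreover, for similarities $S_n$, the convergence $\|S_ny_n-\mathrm{id}\|_2\to0$ implies $\|S_ny_n-\mathrm{id}\|_\infty\to0$.*

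*Proof.* Normalise $y_n(X_n)$ to contain the origin and have diameter one. Fix an integer $M$ and $r>0$ with $4^{M+1}r\le\operatorname{diam}U$. Suppose $\alpha_n\le r$, and take $p,p'\in X_n$ with $|p-p'|\le r$.

By connectedness there are $x_1,\dots,x_M\in X_n$ with $\big||x_j-p|-4^jr\big|\le r$. For $i<j$ we have $|x_j-x_i|>|x_i-p|>|p-p'|$. Two uses of (1.1) give
$$|y_n(x_j)-y_n(x_i)|\ge|y_n(p)-y_n(p')|.$$
A volume comparison now gives $|y_n(p)-y_n(p')|\le3M^{-1/d}$.

By the Arzelà–Ascoli argument, every subsequence of $y_n\circ\pi_n$ has a further subsequence converging uniformly on $\overline U$. Its limit is continuous, has an image of diameter one, and satisfies the triplet inequalities. It is therefore a similarity, which proves the first claim.

For the second claim, normalise so that $y_n=\mathrm{id}+o(1)$ uniformly. Choose small balls in $U$ about $d+1$ affinely independent points. Their $\mu_n$-measures are bounded below, so each contains a design point $x$ with $S_ny_n(x)-x\to0$. Since $S_n$ is affine, $S_n\to\mathrm{id}$. ∎

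We prove the three upper bounds together. Fix $\mathcal L$ as in (B.1), with constant at least one, and define $q$ and $\theta$ by the table. The square in the last row only changes the constant in $\mathcal L$.

| Data | $q$ | $\theta(\alpha)$ |
|---|---|---|
| triplets | $\infty$ | $\alpha^{2d/(d+1)}$ |
| quadruples | $\infty$ | $\mathcal L\alpha^{2-1/d}$ |
| quadruples | $2$ | $\mathcal L^2\alpha^2$ |

Suppose one of the bounds fails. Then there are designs and consistent embeddings with $\eta_n=\operatorname{err}_q(X_n,y_n)$ and $\eta_n/\theta(\alpha_n)\to\infty$. The errors are bounded, since a similarity can shrink the output. Hence $\alpha_n\to0$, and $\eta_n\to0$ by Lemma C.1.

Apply nearly optimal similarities and drop the index $n$. By Lemma C.1 we can write

$$y=\mathrm{id}+\eta v,\qquad\|v\|_q\le2,\qquad\eta\|v\|_\infty\to0 .$$

We will show that $v$ approaches an infinitesimal similarity, contradicting the definition of $\eta$.

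**Step 1: Choosing cells.** For each $p_0\in\overline U$ there are $z_1,\dots,z_d$, with all their points in $U$, such that $\Phi(p_0,z_i)=0$ and the vectors $p_0-a_i$ are linearly independent. For each $i$, the points of $(p_0,z_i)$ can be taken distinct.

For quadruples, take the $a_i$ near $p_0$, and place pairs of matching lengths in a ball away from $p_0$. For triplets, take any $b\in U\setminus\{p_0\}$. By connectedness, $U$ meets the bisector of $p_0$ and $b$. Take $d$ affinely independent points $a_i$ in that intersection.

Surround these configurations by cells $P\times Z_i$, small enough that the vectors $p-a_i$ stay independent on their closures. By Lemma B.2 we can shrink $P$ so that $\sigma_p(Z_i)\ge c>0$ on $\overline P$. Fix finitely many such balls $P$ covering $\overline U$.

Let $G=\{x\in X:|v(x)|\le K\}$, so that $\mu(X\setminus G)\lesssim K^{-2}$. The measures $\mu$ converge weakly to Lebesgue measure on $U$. Along a subsequence, $1_G\mu$ and $v1_G\mu$ converge weakly to measures with bounded densities. Their restrictions to balls converge as well. The first density $g$ satisfies $0\le g\le1$ and $\int_U(1-g)\lesssim K^{-2}$.

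Write $g(z)$ for the product of $g$ over the points of $z$. The marginals of $\sigma_p$ are bounded, so a large fixed $K$ ensures $\int_{Z_i}g(z)\,d\sigma_p\ge c/2$. Put
$$e_i(p)=\int_{Z_i}(p-a)\,g(z)\,d\sigma_p(z).$$
Each $e_i$ is continuous. It is a positive multiple of $p-\bar a_i$ for some $\bar a_i$ in the ball about $a_i$. Hence $e_1(p),\dots,e_d(p)$ form a basis whose inverse is uniformly bounded on $\overline P$.

**Step 2: Averaging the constraints.** Define
$$D_v(p,z)=(v(b)-v(c))\cdot(b-c)-(v(p)-v(a))\cdot(p-a).$$
If $p\in X$ and the points of $z$ lie in $G$, then
$$\Phi(y(p),y(z))=\Phi(p,z)+2\eta D_v(p,z)+O\big(\eta^2(1+|v(p)|^2)\big).$$
By consistency and $\eta\|v\|_\infty\to0$, for either sign,

$$0<\pm\Phi(p,z)<\delta\quad\Longrightarrow\quad\pm D_v(p,z)\ge-\delta/\eta-o(1)(1+|v(p)|). \tag{C.1}$$

Apart from the term $-v(p)\cdot(p-a)$, the expression $D_v$ restricted to $G$ is a finite sum of bounded product weights, with coefficients affine in $p$. Lemma B.2 applies to each of these weights. Take $\bar\delta=\eta(1+\|v\|_\infty)$, and from now on let $H_\delta$ be the sum of the finitely many resulting error functions, each extended by zero outside its ball $P$.

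Integrate (C.1) against $\psi_\delta^\pm(\Phi)\,d\mu(z)$ over the $z\in Z_i$ with all points in $G$. The two signs have the same limiting integrals. We obtain a continuous function $t_i$ on $\overline P$ such that, for $p\in X\cap P$ with $H_\delta(p)\le1$,

$$|v(p)\cdot e_i(p)-t_i(p)|\lesssim\delta/\eta+\big(H_\delta(p)+o(1)\big)(1+|v(p)|).$$

Define the continuous field $w_P$ by $w_P\cdot e_i=t_i$ for all $i$. Invert the basis and absorb the term containing $|v(p)|$. For some fixed $c_0>0$,

$$H_\delta(p)\le c_0\quad\Longrightarrow\quad|v(p)-w_P(p)|\lesssim\delta/\eta+H_\delta(p)+o(1), \tag{C.2}$$

uniformly in $\alpha^2\le\delta\le\bar\delta$.

**Step 3: Convergence of $v$.** Take $\delta=\sqrt{\theta\eta}$. Then $\delta/\eta\to0$, and (B.1) gives $\|H_\delta\|_q\to0$. By (C.2), $v-w_P\to0$ in $\mu$-measure on $P$. The continuous fields $w_P$ therefore agree on their overlaps in $U$, and they define a continuous field $w$ on $\overline U$. If $q=\infty$, then (C.2) already gives $\|v-w\|_\infty\to0$.

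If $q=2$, we must control the tails. Apply (C.2) with $\delta=2^j\eta$ for $j\ge0$. For a large constant $C_1$, the inequality $|v(p)|>C_12^j$ forces both $2^j\eta\le\bar\delta$ and $H_{2^j\eta}(p)>c_0$. Chebyshev's inequality and (B.1) give

$$\int_{|v|>C_1}|v|^2\,d\mu\lesssim\sum_{j\ge0,\ 2^j\eta\le1}4^j\mathcal L^2\Big(\frac{\alpha^2}{2^j\eta}\Big)^{2(d-1)}.$$

For $d\ge3$ this is $O((\alpha^2/\eta)^{2(d-1)})$. For $d=2$ it is $O(\mathcal L^2\alpha^4\eta^{-2}\log(1/\alpha))=O(\theta^2/\eta^2)$. Both tend to zero. Together with convergence in measure, this gives $\|v-w\|_2\to0$.

**Step 4: Identifying $w$.** We claim that $D_w(p,z)=0$ whenever $\Phi(p,z)=0$ and the points of $(p,z)$ are distinct and lie in $U$.

Otherwise, choose a small cell about this configuration on which $D_w$ has one sign and is bounded away from zero, and on which $\sigma_p(Z)\ge c$. Choose $\varepsilon_n\to0$ so that the complement of $G'=\{|v-w|\le\varepsilon_n\}$ has measure tending to zero. Apply Lemma B.2 with factors $1_{G'}$ and $\delta=\sqrt{\theta\eta}$. For large $n$, some $p\in G'\cap P$ has near ties of both signs with all their points in $G'$. The field $v$ is bounded on $G'$, so (C.1) holds there too. One of the two signs contradicts it.

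By continuity, for both types of data,
$$(w(b)-w(a))\cdot(b-a)=(w(p)-w(a))\cdot(p-a)$$
whenever $a,b,p\in U$ and $|b-a|=|p-a|$.

This identity is preserved by mollification on interior balls, so first suppose $w$ is smooth. Letting $b,p\to a$ shows that the symmetric part of the Jacobian at $a$ is a scalar matrix $\kappa(a)I$. Hence
$$(w(a+h)-w(a))\cdot h=|h|^2\int_0^1\kappa(a+th)\,dt .$$
Comparing $h$ with $-h$ gives $\nabla\kappa=0$. A field with zero symmetric gradient is affine with skew-symmetric linear part. Thus, locally,
$$w(x)=Mx+x_0,\qquad M=\kappa I+(\text{a skew-symmetric matrix}).$$
Fields of this form make up a finite-dimensional space, so the conclusion passes from the mollifications to $w$. By connectedness and continuity it holds on all of $\overline U$.

**Step 5: Contradiction.** The map $S(x)=e^{-\eta M}x-\eta x_0$ is a similarity, and
$$S(y(x))-x=\eta\,(v(x)-w(x))+O\big(\eta^2(1+|v(x)|)\big).$$
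By Step 3, $\operatorname{err}_q(X,y)=o(\eta)$. This contradicts the definition of $\eta$. ∎

## Appendix D. The Line and the Lower Bounds

**Proof of Theorem 3.2 for $U=(0,1)$.** If $a<b<c$ in $X$, the comparisons at $a$ and at $c$ place $y(b)$ between $y(a)$ and $y(c)$. After a similarity, $y$ is therefore nondecreasing and fixes $l=\min X$ and $r=\max X$. Consecutive points of $X$ are at most $2\alpha$ apart.

Let $u=y-\mathrm{id}$ attain its maximum $M$ at $a$, and suppose $M>0$. Set $b=l$ if $a<(l+r)/2$, and $b=r$ otherwise. Let $c$ be the smallest point of $X$ strictly above $2a-b$, so that $c\le2a-b+2\alpha$.

If $b=l$, then $c-a>a-b$. If $b=r$, then $0\le a-c<b-a$. In either case consistency gives $y(c)\ge2y(a)-b$. Hence $M\ge u(c)\ge2M-2\alpha$, so $M\le2\alpha$. Reflection gives $\min u\ge-2\alpha$. ∎

**Proof of Theorem 3.3.** *Dimension $d\ge2$.* Let $N=\lceil d/\alpha\rceil$. Obtain $X_s$ from the grid $\{0,1/N,\dots,1\}^d$ by multiplying the first coordinate by $\sqrt{1-s}$. Use the two values $s=1/(4N^2)$ and $s=3/(4N^2)$. Both designs are $\alpha$-dense.

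A pair with integer difference vector $j$ has squared distance $N^{-2}(|j|^2-sj_1^2)$, where $0\le sj_1^2<1$. Distances are thus ordered lexicographically by $(|j|^2,-j_1^2)$, for either value of $s$.

Each design is the image of the other under $D=\operatorname{diag}(r,1,\dots,1)$, with $r\le2$ and $|r-1|\gtrsim N^{-2}$. Let $S$ be a similarity of ratio $t$. The linear part of $S\circ D-\mathrm{id}$ has operator norm at least
$$\max(|tr-1|,|t-1|)\ge\frac{|r-1|}{1+r}\gtrsim\alpha^2 .$$
Under $\mu$, every unit linear functional has standard deviation at least $12^{-1/2}-\alpha>1/6$. Hence $\|S\circ D-\mathrm{id}\|_2\gtrsim\alpha^2$.

*Dimension one.* Let $N=2\lceil1/\alpha\rceil$, and take the points $(j+s1_{\{j\text{ odd}\}})/N$ for $0\le j\le N$, with $s=1/8$ or $s=3/8$. Each distance is $N^{-1}$ times an integer plus $0$ or $\pm s$. So all comparisons agree.

The two designs share their even points, and their odd points differ by $1/(4N)$. An affine map preserves convex combinations, so it has error at least $1/(8N)$ on one of any three labels $2i,2i+1,2i+2$. This gives $\operatorname{err}_2\gtrsim\alpha$.

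*Arbitrary decoders.* In both constructions the Voronoi weights are comparable to uniform weights, so we may use the uniformly weighted norm. Let $x,x'$ be the two labelled designs. A decoder returns the same output $y$ for both. Given similarities $S,S'$, assume by symmetry that the ratio of $S$ is at most that of $S'$. Then

$$c\alpha^{\min(d,2)}\le\|SS'^{-1}x'-x\|_2\le\|x'-S'y\|_2+\|Sy-x\|_2 .$$

Taking infima over $S$ and $S'$ proves the second assertion. ∎

Corollary 3.4 follows from Theorems 3.1–3.3, because the true design is always a consistent embedding, so consistent decoders exist.
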